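\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{One Shuffle Suffices: An Almost Optimal Shuffling Momentum Algorithm for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tran, Tran-Dinh and Nguyen showed that the Shuffling Momentum Gradient method, with a new permutation in each of $T$ epochs, minimizes an average of $n$ smooth convex functions at the rate $\Ocal(n^{-1/3}T^{-2/3})$, and at the rate $\tilde\Ocal(1/(nT^2))$ under strong convexity. Under the same assumptions, we give a variance-reduced shuffling momentum method whose last iterate has expected error $\Ocal(\Lambda/(nT^2))$ in the merely convex case. Here $\Lambda=\exp(\Ocal(\sqrt{\log(nd)}))$ and $d$ is the dimension, so $\Lambda=n^{o(1)}$ when $d$ is polynomial in $n$. With condition number $\kappa$, the method needs $\Ocal(\sqrt\Lambda\,(n+\sqrt{n\kappa})\log(1/\varepsilon))$ component gradients in expectation. Both bounds hold even if the data are shuffled only once and then read in the same order forever. Up to the subpolynomial factor, a single shuffle therefore attains the optimal rates of methods with unrestricted access to the data.
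\end{abstract}

\section{Introduction}
This paper concerns the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},
\end{equation}
where $n\ge2$ and each $f_i$, $i\in[n]:=\{1,\dots,n\}$, is convex and $L$-smooth. We assume that a minimizer $w_*$ exists. For a starting point $\tilde w_0$, we write $F_*:=F(w_*)$, $D:=\|\tilde w_0-w_*\|$ and $\sigma^2:=\frac1n\sum_i\|\nabla f_i(w_*)\|^2$.

\textbf{Shuffling schemes.}
A shuffling method works in epochs. In epoch $t$ it sweeps through the components in the order of a permutation $\pi^{(t)}$. It can differentiate only the component it is currently visiting, and it evaluates at most $n$ gradients in the epoch. Under Random Reshuffling (RR), the permutations are independent and uniform. Under Single Shuffling (SS), one uniform permutation is used in every epoch. SS models data that are written to storage once and then read sequentially. Its difficulty is that no fresh randomness in the order is available after the first epoch.

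\textbf{Momentum under shuffling.}
The Shuffling Momentum Gradient (SMG) method \cite{smg} mixes each gradient with an \emph{anchor}, namely the average gradient of the preceding epoch. The main theorems of Tran, Tran-Dinh and Nguyen \cite{source} show that, under RR, SMG converges at the rate $\Ocal(n^{-1/3}T^{-2/3})$ for convex objectives and $\tilde\Ocal(1/(nT^2))$ for strongly convex ones. These are the rates of shuffling SGD without momentum. With independent sampling, by contrast, momentum and variance reduction give $\Ocal(1/(nT^2))$ after a logarithmic number of passes \cite{katyusha}.

\textbf{Contributions.}
We nearly close this gap, and we do so without reshuffling. Put
\begin{equation}\label{eq:theta}
R:=\Big\lceil\sqrt{7\log_2(nd)}\Big\rceil,\qquad \Lambda:=2^{7R+12},\qquad \theta:=\min\{1,\Lambda/n\}.
\end{equation}
Under either SS or RR, our method has the following guarantees.
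\begin{itemize}
\item For convex objectives, $\E[F(\tilde w_T)-F_*]\le81\,\theta LD^2/T^2$ for every $T\ge6\cdot2^R$ (Theorem~\ref{thm:convex}).
\item For $\mu$-strongly convex objectives, it reaches accuracy $\varepsilon$ after $\Ocal((2^R+\sqrt{\theta L/\mu})\log(1/\varepsilon))$ epochs in expectation (Theorem~\ref{thm:strong}).
\end{itemize}
Neither bound involves $\sigma$, and $\theta=n^{-1+o(1)}$ whenever $\log d=o(\log^2n)$. The method keeps an anchor fixed during an epoch, as SMG does, but it is a different algorithm and it uses variance reduction. As a smaller result, Proposition~\ref{prop:smg} sharpens the convex bound of \cite{source} for SMG itself.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Order & Expected error after $T$ epochs, up to constants\\
\midrule
SMG, fixed momentum \cite{source} & RR & $LD^2/T+(L\sigma^2D^4/(nT^2))^{1/3}$\\
SGD \cite{mkr} & RR, SS & $LD^2/T+(L\sigma^2D^4/(nT^2))^{1/3}$\\
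SGD \cite{liu} & RR & $LD^2/(nT)+\min\{\sigma D/\sqrt{nT},\,(L\sigma^2D^4/(nT^2))^{1/3}\}$\\
NASG \cite{nasg} & RR, SS & $LD^2/T+\sigma^2/(nLT)$\\
Accelerated full gradient \cite{nesterov} & any & $LD^2/T^2$\\
Theorem~\ref{thm:convex} & RR, SS & $\min\{1,\Lambda/n\}\,LD^2/T^2$\\
\bottomrule
\end{tabular}
\caption{Rates for smooth convex finite sums.}\label{tab}
\end{table}

\textbf{Related work.}
Table~\ref{tab} collects the convex rates most relevant to ours.

\textbf{\textit{Shuffling gradient methods.}}
The rate $n^{-1/3}T^{-2/3}$ for shuffling SGD appears in \cite{mkr}. Cha, Lee and Yun \cite{cha} showed that it is tight under RR for small constant steps and many epochs. Liu \cite{liu} extended the RR analysis to component steps of order $1/L$. Last-iterate versions, with logarithmic losses, are in \cite{liuzhou,chenzhang}.

\textbf{\textit{Shuffling with momentum or variance reduction.}}
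NASG \cite{nasg} applies Nesterov's momentum once per epoch. Variance-reduced shuffling methods need $\Ocal(n(L/\mu)\log(1/\varepsilon))$ gradients under strong convexity \cite{huang,medyakov}; see also \cite{malinovsky}. Shamir \cite{shamir} proved that SVRG with one permutation matches independent sampling for regularized least squares, when the condition number is below $n$ up to logarithms. We know of no earlier SS guarantee that approaches $n+\sqrt{nL/\mu}$ for general smooth convex components.

\textbf{\textit{Reusing randomness.}}
The work closest to ours in technique is that of Jin, Karmarkar, Sidford and Wang \cite{jin}. They reuse one independent sample across the subproblems of an outer method, by solving each subproblem very accurately and perturbing the answer. Rounding to a randomly shifted grid for such a purpose goes back to Saks and Zhou \cite{sakszhou}; see also \cite{ilps}. An independent sample, however, resembles a piece of a permutation only until its first repetition, which comes after about $\sqrt n$ draws. Our main new step is a subproblem solver that can use a constant fraction of one permutation (Lemma~\ref{lem:solve}). It applies recursively the cross-fitting idea of semiparametric statistics \cite{dml}. Its inner steps are those of SVRG \cite{svrg}. The outer loop is the method of Monteiro and Svaiter \cite{ms}, used in the manner of Catalyst \cite{catalyst}.

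\section{Cross-Fitted Shuffling Momentum Algorithm}
The method takes $L$ and a strong convexity constant $\mu\ge0$ of $F$ as input. The choice $\mu=0$ is always allowed, and $T$, $D$, $\sigma$ are not needed. If $\theta=1$, we set $\lambda:=L$. If $\theta<1$, we set
\begin{equation}\label{eq:params}
\lambda:=4^{-R}\theta L=\frac{2^{5R+12}L}{n},\qquad N:=\Big\lfloor\frac{n}{2^{R+1}}\Big\rfloor,\qquad \gamma:=\frac{4^{-R}}{128L}.
\end{equation}
In both cases $\lambda\le L$. For a nonempty set $U\subseteq[n]$ and a center $c\in\R^d$, let
\[
F_U:=\frac1{|U|}\sum_{i\in U}f_i,\qquad P_c(w):=F(w)+\frac\lambda2\|w-c\|^2 .
\]
The shifts $u_1,u_2,\dots$ below are uniform on $[0,1)^d$ and independent of each other and of the permutations. Arithmetic is exact.

\begin{algorithm}[ht]
\caption{Cross-Fitted Shuffling Momentum}\label{alg:outer}
\begin{algorithmic}[1]
\State Set $x_0:=z_0:=\tilde w_0$, $A_0:=0$ and $\Gamma_0:=1$.
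\For{stage $j=1,2,\dots$}
\State Let $a_j>0$ solve $\lambda a_j^2=\Gamma_{j-1}(A_{j-1}+a_j)$. Set $A_j:=A_{j-1}+a_j$ and $\Gamma_j:=1+\mu A_j$.
\State Set $c:=c_j:=(A_{j-1}x_{j-1}+a_jz_{j-1})/A_j$ and compute $\nabla F(c)$. \Comment{one epoch}
\If{$\theta=1$ or $\nabla F(c)=0$}
\State $x_j:=c-\nabla F(c)/L$.
\Else
\State Mark every index as unused and set $y:=\textsc{Solve}(c,R)$.
\State Set $\delta:=\lambda\|\nabla F(c)\|/(4L^2\sqrt d)$. Call the cubes $\delta(u_j+k+[0,1)^d)$, $k\in\mathbb Z^d$, \emph{cells}.
\While{no cell contains the closed ball of radius $\|\nabla P_c(y)\|/\lambda$ about $y$}
\State $y:=y-\nabla P_c(y)/(2L)$. \Comment{one epoch per test}
\EndWhile
\State Let $x_j$ be the center of the cell containing $y$.
\EndIf
\State $z_j:=\big(\Gamma_{j-1}z_{j-1}+\mu a_jx_j-a_j\nabla F(x_j)\big)/\Gamma_j$. \Comment{one epoch}
\EndFor
\State \textbf{Output after $T$ epochs:} $\tilde w_T:=x_J$, where $J$ is the number of completed stages.
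\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Solve}(c,r)$}\label{alg:solve}
\begin{algorithmic}[1]
\State If $r=0$, return $c$.
\State $y_1:=\textsc{Solve}(c,r-1)$. Let $S_1$ be the set of indices used during this call.
\State $y_2:=\textsc{Solve}(c,r-1)$. Let $S_2$ be the set of indices used during this call.
\State Put $U:=[n]\setminus(S_1\cup S_2)$. With one epoch at $y_1$ and one at $y_2$, compute the anchor
\begin{equation}\label{eq:anchor}
m:=\nabla F_U(y_1)+\frac1n\sum_{i\in S_2}\big(\nabla f_i(y_1)-\nabla F_U(y_1)\big)+\frac1n\sum_{i\in S_1}\big(\nabla f_i(y_2)-\nabla F_U(y_2)\big).
\end{equation}
\State In a third epoch, let $\iota_0,\dots,\iota_{N-1}$ be the first $N$ unused indices encountered, and mark them as used. Starting from $w_0:=y_1$, update on meeting $\iota_k$:
\begin{equation}\label{eq:update}
w_{k+1}:=w_k-\gamma\big(m+\nabla f_{\iota_k}(w_k)-\nabla f_{\iota_k}(y_1)+\lambda(w_k-c)\big).
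\end{equation}
\State Return $\frac1N\sum_{k=0}^{N-1}w_k$.
\end{algorithmic}
\end{algorithm}

The design addresses two kinds of dependence on the order. The first arises within a stage. The point $y_1$ was fitted to the components in $S_1$, so their gradients at $y_1$ need not behave like a random sample. The anchor \eqref{eq:anchor} evaluates them at $y_2$ instead, and it evaluates the components in $S_2$ at $y_1$. If $y_1=y_2$, the anchor is the usual full gradient.

The second arises between stages. Rounding erases all information about the order from $x_j$. The next stage can then use the same permutation as if it were new. The order affects only how long a stage takes.

Every epoch respects the given order and costs at most $n$ gradients, since $2N\le n$. The method stores $\Ocal(R)$ vectors and one label per index. Update \eqref{eq:update} differentiates the current component twice. If only one evaluation per visit is allowed, the vectors $\nabla f_i(y_1)$ can be saved during the epoch at $y_1$.

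\section{Technical Assumptions and Key Bounds}
\subsection{Technical Assumptions}
Our assumptions on the objective are those of \cite{source}.

\begin{ass}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz on $\R^d$.
\end{ass}
\begin{ass}[Convexity]\label{as:convex}
Every $f_i$ is convex.
\end{ass}
\begin{ass}[Strong convexity]\label{as:strong}
The average $F$ is $\mu$-strongly convex for some $\mu>0$.
\end{ass}

Assumptions~\ref{as:smooth} and~\ref{as:convex} are in force throughout. We use two standard inequalities \cite[Theorem~2.1.5]{nesterov}. For a convex $L'$-smooth function $\phi$,
\begin{align}
\|\nabla\phi(w)-\nabla\phi(v)\|^2&\le2L'\big(\phi(w)-\phi(v)-\ip{\nabla\phi(v)}{w-v}\big),\label{eq:breg}\\
\|\nabla\phi(w)-\nabla\phi(v)\|^2&\le L'\ip{\nabla\phi(w)-\nabla\phi(v)}{w-v}.\label{eq:coco}
\end{align}

\subsection{Basic Notation}
Fix a center $c$. The function $P_c$ is $\lambda$-strongly convex and $2L$-smooth. Its minimizer $p$ satisfies $\nabla F(p)=\lambda(c-p)$. Define
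\[
h_i(w):=f_i(w)-f_i(p)-\ip{\nabla f_i(p)}{w-p},\qquad h_U:=\frac1{|U|}\sum_{i\in U}h_i .
\]
Each $h_i$ is convex and nonnegative, and $\|\nabla h_i\|^2\le2Lh_i$ by \eqref{eq:breg}.

For $0\le r\le R$, the call $\textsc{Solve}(c,r)$ takes $3(2^r-1)$ epochs and uses $n_r:=(2^r-1)N\le n/2$ indices. Its output is a deterministic function $Y_r$ of the ordered list of these indices. In particular, it does not depend on which indices were used elsewhere in the recursion, because $U$ is the complement of $S_1\cup S_2$ in all of $[n]$.

Let $(i_1,\dots,i_n)$ be a uniform permutation and let $Y:=Y_r(i_1,\dots,i_{n_r})$. We measure the error of $Y$ on the components that it has not used:
\begin{equation}\label{eq:Edef}
\Ecal_r:=\E\Big[h_{\{i_{n_r+1},\dots,i_n\}}(Y)+\frac\lambda2\|Y-p\|^2\Big].
\end{equation}

\subsection{Key Derivations}
The analysis rests on three lemmas, proved in Appendix~\ref{app:key}. The first shows that one permutation solves one subproblem to high accuracy.

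\begin{lem}[Cross-fitted contraction]\label{lem:solve}
Suppose that $\theta<1$. For every fixed $c$ and $1\le r\le R$, we have $\Ecal_r\le4^{-R}\Ecal_{r-1}$. Consequently,
\[
\E\|Y_R(i_1,\dots,i_{n_R})-p\|\le2^{-R^2}\frac{\|\nabla F(c)\|}{\lambda}\le\frac{\|\nabla F(c)\|}{(nd)^7\lambda}.
\]
\end{lem}

The second shows that the same permutation serves all stages.

\begin{lem}[Reuse of the permutation]\label{lem:reuse}
Under SS or RR, the following statements hold for every $j\ge1$.
\begin{enumerate}
\item[(a)] Almost surely, stage $j$ ends and $(x_j,z_j)$ is a function of $u_1,\dots,u_j$ alone.
\item[(b)] Almost surely, $\ip{\nabla F(x_j)}{c_j-x_j}\ge\frac1{2\lambda}\|\nabla F(x_j)\|^2$.
\item[(c)] If $\theta=1$, the stage takes two epochs. If $\theta<1$, it takes at most $\tau+X_j$ epochs, where $\tau:=3\cdot2^R$ and $X_j$ is a nonnegative integer random variable with $\E[X_j^3]\le\lambda/L$.
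\end{enumerate}
\end{lem}

The third is the usual estimate for accelerated proximal methods \cite{ms}. We include its proof for completeness.

\begin{lem}[Progress per stage]\label{lem:outer}
Almost surely, for all $j\ge1$,
\[
F(x_j)-F_*\le\lambda D^2\min\Big\{\frac2{(j+1)^2},\ \frac12\big(1+\sqrt{\mu/\lambda}\big)^{1-j}\Big\}.
\]
\end{lem}

\section{Theoretical Convergence Results}
\subsection{Convex Case: Main Result and Consequences}

\begin{thm}\label{thm:convex}
Let Assumptions~\ref{as:smooth} and~\ref{as:convex} hold, and run Algorithm~\ref{alg:outer} under Single Shuffling or Random Reshuffling. Then, for every $T\ge6\cdot2^R$,
\begin{equation}\label{eq:main}
\E\big[F(\tilde w_T)-F_*\big]\le81\min\Big\{1,\frac\Lambda n\Big\}\frac{LD^2}{T^2}.
\end{equation}
\end{thm}

\begin{proof}
Lemma~\ref{lem:outer} and $F(x_0)-F_*\le LD^2/2$ give
\begin{equation}\label{eq:J}
F(\tilde w_T)-F_*\le\frac{2\lambda D^2}{(J+1)^2}+\frac{LD^2}2\mathbf 1_{\{J=0\}}.
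\end{equation}
If $\theta=1$, then $J=\lfloor T/2\rfloor\ge1$ and the right side is at most $8LD^2/T^2$.

Let $\theta<1$ and put $k_0:=\lfloor T/(2\tau)\rfloor\ge1$. For $1\le k\le k_0$, the event $J<k$ forces $X_1+\dots+X_k>T/2$. The $X_j$ may be dependent, but Minkowski's inequality and Lemma~\ref{lem:reuse}(c) bound the third moment of their sum by $k^3\lambda/L$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\Pb(J<k)\le\frac{8k^3\lambda}{T^3L}.
\end{equation}
Since $k^{-2}-(k+1)^{-2}\le2k^{-3}$, telescoping gives
\[
\frac1{(J+1)^2}\le\frac1{(k_0+1)^2}+\sum_{k=1}^{k_0}\frac2{k^3}\mathbf 1_{\{J<k\}} .
\]
Using \eqref{eq:tail}, $\lambda\le L$ and $k_0\le T/12$, we obtain
\[
\E\frac1{(J+1)^2}\le\frac{4\tau^2}{T^2}+\frac{16k_0}{T^3}\le\frac{4\tau^2+2}{T^2}.
\]
By \eqref{eq:tail} with $k=1$, the last term of \eqref{eq:J} has mean at most $4\lambda D^2/T^3$. Therefore
\[
\E[F(\tilde w_T)-F_*]\le\frac{(8\tau^2+8)\lambda D^2}{T^2}\le\frac{9\tau^2\lambda D^2}{T^2}=\frac{81\,\theta LD^2}{T^2}.\qedhere
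\]
\end{proof}

\begin{cor}[Gradient complexity]\label{cor:convex}
Suppose that $\log d=o(\log^2n)$ as $n\to\infty$. With a single shuffle, Algorithm~\ref{alg:outer} achieves $\E[F(\tilde w_T)-F_*]\le\varepsilon$ using at most $n^{o(1)}\big(n+\sqrt{nLD^2/\varepsilon}\big)$ component gradients.
\end{cor}

\begin{proof}
Take $T=\max\{6\cdot2^R,\lceil9\sqrt{\theta LD^2/\varepsilon}\rceil\}$. The cost is at most $nT$, and $R=o(\log n)$.
\end{proof}

\begin{rem}[Convergence rates]
Once $T\ge81\Lambda$, the bound \eqref{eq:main} is at most $LD^2/(nT)$. This is only the first term of the RR bound of \cite{liu}, so the comparison holds for every $\sigma$, including $\sigma=0$.

Woodworth and Srebro \cite{ws} studied sums of $n$ convex $L$-smooth functions on a ball of radius $D$, in dimension polynomial in the problem parameters. They proved that, for small $\varepsilon$, every randomized method needs $\Omega(\sqrt{nLD^2/\varepsilon})$ component queries, and every deterministic method needs $\Omega(n\sqrt{LD^2/\varepsilon})$. Corollary~\ref{cor:convex} has the exponents of the randomized bound. This is the sense in which we call it almost optimal.
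\end{rem}

\begin{rem}[Size of $\Lambda$]
The gain in $n$ is asymptotic. With our unoptimized constants, $\theta<1$ requires $n>2^{343}$, and for $\theta=1$ the algorithm is an accelerated full gradient method. The theorem identifies the exponents attainable with one shuffle. We make no claim about practical performance.
\end{rem}

We also record a sharper bound for SMG itself. In the next proposition only, $\tilde w_t$ denotes the SMG iterate. It is defined by $\tilde m_0=0$, $w_0^{(t)}=\tilde w_{t-1}$, $g_i^{(t)}=\nabla f_{\pi^{(t)}(i+1)}(w_i^{(t)})$ and
\[
w_{i+1}^{(t)}=w_i^{(t)}-\frac{\eta_t}n\big(\beta\tilde m_{t-1}+(1-\beta)g_i^{(t)}\big),\qquad
\tilde w_t=w_n^{(t)},\qquad \tilde m_t=\frac1n\sum_{i=0}^{n-1}g_i^{(t)}.
\]

\begin{prop}[SMG]\label{prop:smg}
Let $\beta\in[0,1]$, $\alpha>0$ and $K:=1+\alpha\beta$. Suppose that $0<\eta_t\le1/(2L\sqrt K)$ for $t\ge1$ and $\eta_t\le\alpha\eta_{t-1}$ for $t\ge2$. Put $\omega_1:=(1-\beta)\eta_1$ and $\omega_t:=\eta_t$ for $t\ge2$. Under SS or RR,
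\[
\sum_{t=1}^T\omega_t\,\E[F(\tilde w_t)-F_*]\le\frac{D^2}2+(1-\beta)^2\,\frac{2KL\sigma^2}{3n}\sum_{t=1}^T\eta_t^3 .
\]
\end{prop}

The corresponding inequality behind \cite[Theorem~1]{source} has the weight $(1-\beta)\eta_t$ for every $t$ and lacks the factor $(1-\beta)^2$. Our proof, in Appendix~\ref{app:smg}, tightens their argument. For $\beta=1$ and $\eta_t=1/(2\sqrt2L)$, the average of $\tilde w_2,\dots,\tilde w_T$ has expected error at most $\sqrt2LD^2/(T-1)$. A large momentum weight thus removes the noise term, but this bound gains nothing in $n$.

\subsection{Strongly Convex Case: Main Result and Consequences}

\begin{thm}\label{thm:strong}
Let Assumptions~\ref{as:smooth}--\ref{as:strong} hold, and run Algorithm~\ref{alg:outer} with this $\mu$ under Single Shuffling or Random Reshuffling. For $0<\varepsilon\le LD^2$, let $T_\varepsilon$ be the least integer such that $F(\tilde w_T)-F_*\le\varepsilon$ for all $T\ge T_\varepsilon$. Then
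\[
\E[T_\varepsilon]\le4\Big(2^R+\sqrt{\frac{\theta L}\mu}\Big)\Big(2+\ln\frac{LD^2}\varepsilon\Big).
\]
\end{thm}

\begin{proof}
We have $\ln(1+s)\ge(1+1/s)^{-1}$ for $s>0$. Hence Lemma~\ref{lem:outer} gives $F(x_j)-F_*\le\varepsilon$ for all
\[
j\ge J_\varepsilon:=1+\big\lceil(1+\sqrt{\lambda/\mu})\ln(LD^2/\varepsilon)\big\rceil .
\]
The number $J_\varepsilon$ is deterministic and at most $(1+\sqrt{\lambda/\mu})(2+\ln(LD^2/\varepsilon))$. If $\theta=1$, each stage takes two epochs and the claim follows. If $\theta<1$, then $\E X_j\le\E X_j^3\le1$, so each stage takes at most $4\cdot2^R$ epochs in expectation. Sum over the first $J_\varepsilon$ stages and use $2^R\sqrt\lambda=\sqrt{\theta L}$.
\end{proof}

\begin{cor}[Gradient complexity]
Suppose that $\log d=o(\log^2n)$ and $\varepsilon\le LD^2/2$. With a single shuffle, the expected number of component gradients needed to reach $F(\tilde w_T)-F_*\le\varepsilon$, and hence $\|\tilde w_T-w_*\|^2\le2\varepsilon/\mu$, is at most
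\[
n^{o(1)}\big(n+\sqrt{nL/\mu}\big)\ln(LD^2/\varepsilon).
\]
\end{cor}

\begin{proof}
Multiply the bound of Theorem~\ref{thm:strong} by $n$ and use $2^R\le\sqrt\Lambda=n^{o(1)}$.
\end{proof}

\begin{rem}
When $\sigma>0$, the number of epochs given by \cite[Theorem~2]{source} grows like $\varepsilon^{-1/2}$, up to logarithms. Here it grows like $\ln(1/\varepsilon)$. For $L/\mu\ge n$, the corollary also improves on the accelerated full gradient method by a factor $n^{1/2-o(1)}$.
\end{rem}

\section{Conclusions}
Under the assumptions of \cite{source}, a shuffling momentum method attains the convex rate $n^{-1+o(1)}T^{-2}$ in polynomial dimension, together with the corresponding accelerated linear rate. One random permutation is enough. Cross-fitting lets the permutation solve a subproblem accurately, and rounding lets it be reused indefinitely.

We do not know whether $\Lambda$ can be made polylogarithmic, or whether its dependence on $d$ is necessary under Single Shuffling. A method with the same exponents and practical constants would also be of interest.

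\appendix
\section{Technical Lemma: Sampling Without Replacement}

\begin{lem}\label{lem:sample}
Let $V_1,\dots,V_q$, with $q\ge2$, be fixed vectors listed in uniformly random order. Let $b_1,\dots,b_q$ be fixed reals with sum zero. Then
\[
\E\Big\|\sum_lb_lV_l\Big\|^2\le2\Big(\sum_lb_l^2\Big)\frac1q\sum_l\|V_l\|^2 .
\]
\end{lem}

\begin{proof}
We have $\sum_{l\ne l'}b_lb_{l'}=-\sum_lb_l^2$. By exchangeability, the left side equals $(\sum_lb_l^2)(\E\|V_1\|^2-\E\ip{V_1}{V_2})$. Finally, $|\E\ip{V_1}{V_2}|\le\E\|V_1\|^2$.
\end{proof}

\section{Proofs of the Key Bounds}\label{app:key}
\subsection{Proof of Lemma~\ref{lem:solve}: Cross-fitted contraction}
Fix $r\ge1$ and put $s:=n_{r-1}\le n/4$. In terms of the uniform permutation in \eqref{eq:Edef},
\[
y_1=Y_{r-1}(i_1,\dots,i_s),\qquad y_2=Y_{r-1}(i_{s+1},\dots,i_{2s}),\qquad \iota_k=i_{2s+k+1}.
\]
For $0\le k\le N$, let $U_k:=\{i_{2s+k+1},\dots,i_n\}$. Then $U_0=U$ and $|U_k|\ge n/2$. Write $\E_k$ for the expectation given $i_1,\dots,i_{2s+k}$. Under this conditioning, $m$ and $w_k$ are fixed and $\iota_k$ is uniform on $U_k$.

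\emph{Step 1: Decomposing the update.}
Substitute $\nabla f_i(\cdot)=\nabla f_i(p)+\nabla h_i(\cdot)$ in \eqref{eq:anchor}. The terms evaluated at $p$ add up to $\nabla F(p)$. Thus $m=\nabla F(p)+\nabla h_U(y_1)+e_1+e_2$, where
\[
e_1:=\frac1n\sum_{i\in S_2}\big(\nabla h_i(y_1)-\nabla h_U(y_1)\big),\qquad
e_2:=\frac1n\sum_{i\in S_1}\big(\nabla h_i(y_2)-\nabla h_U(y_2)\big).
\]
Since $\nabla F(p)=\lambda(c-p)$, update \eqref{eq:update} reads $w_{k+1}=w_k-\gamma(v_k+\xi_k)$, with
\[
v_k:=\nabla h_{\iota_k}(w_k)+\lambda(w_k-p),\qquad
\xi_k:=\nabla h_U(y_1)-\nabla h_{\iota_k}(y_1)+e_1+e_2 .
\]
The conditional mean of $\xi_k$ is $\bar\xi_k:=\E_k\xi_k=\nabla h_U(y_1)-\nabla h_{U_k}(y_1)+e_1+e_2$.

\emph{Step 2: Bounding the errors.}
Condition on $i_1,\dots,i_s$ only. This fixes $y_1$ and leaves the other entries in uniformly random order. Apply Lemma~\ref{lem:sample} and $\|\nabla h_i\|^2\le2Lh_i$, and then take the full expectation. For fixed coefficients with sum zero, we get
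\begin{equation}\label{eq:cross}
\E\Big\|\sum_{l>s}b_l\nabla h_{i_l}(y_1)\Big\|^2\le4L\,\E\big[h_{[n]\setminus S_1}(y_1)\big]\sum_lb_l^2\le4L\Ecal_{r-1}\sum_lb_l^2 .
\end{equation}
Now condition on $i_{s+1},\dots,i_{2s}$ only. These entries are also a uniform ordered sample, so the same bound holds at $y_2$ for sums over positions outside $\{s+1,\dots,2s\}$.

Each of the following vectors has one of these two forms, with coefficients of sum zero.
\begin{itemize}
\item For $e_1$ and for $e_2$, $\sum_lb_l^2=\frac s{n^2}+\frac{s^2}{n^2|U|}\le\frac1{2n}$.
\item For $\nabla h_U(y_1)-\nabla h_{U_k}(y_1)$, $\sum_lb_l^2=\frac1{|U_k|}-\frac1{|U|}\le\frac1n$.
\item For $\nabla h_U(y_1)-\nabla h_{\iota_k}(y_1)$, $\sum_lb_l^2=1-\frac1{|U|}\le1$.
\end{itemize}
The squared norm of a sum of three vectors is at most three times the sum of their squared norms. Hence
\begin{equation}\label{eq:xi}
\E\|\bar\xi_k\|^2\le\frac{24L}n\Ecal_{r-1},\qquad \E\|\xi_k\|^2\le24L\Ecal_{r-1}.
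\end{equation}

\emph{Step 3: One update.}
The vector $v_k$ is the gradient at $w_k$ of a convex $2L$-smooth function minimized at $p$. By \eqref{eq:coco} and $4\gamma L\le1$, we have $2\gamma^2\|v_k\|^2\le\gamma\ip{v_k}{w_k-p}$. By convexity, $\ip{v_k}{w_k-p}\ge h_{\iota_k}(w_k)+\lambda\|w_k-p\|^2$. Expanding the square therefore gives
\[
\E_k\|w_{k+1}-p\|^2\le\|w_k-p\|^2-\gamma\big(h_{U_k}(w_k)+\lambda\|w_k-p\|^2\big)-2\gamma\ip{\bar\xi_k}{w_k-p}+2\gamma^2\E_k\|\xi_k\|^2 .
\]
Use $2|\ip{\bar\xi_k}{w_k-p}|\le\frac\lambda2\|w_k-p\|^2+\frac2\lambda\|\bar\xi_k\|^2$, take expectations and sum over $k$. With \eqref{eq:xi} and $\E\|w_0-p\|^2\le2\Ecal_{r-1}/\lambda$, this yields
\begin{equation}\label{eq:avg}
\frac1N\sum_{k=0}^{N-1}\E\Big[h_{U_k}(w_k)+\frac\lambda2\|w_k-p\|^2\Big]\le\Big(\frac2{\gamma\lambda N}+\frac{48L}{\lambda n}+48\gamma L\Big)\Ecal_{r-1}.
\end{equation}

\emph{Step 4: Conclusion.}
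Given $i_1,\dots,i_{2s+k}$, the set $U_N$ is a uniform subset of $U_k$ of fixed size. Thus $\E_kh_{U_N}(w_k)=h_{U_k}(w_k)$. By Jensen's inequality, $\Ecal_r$ is at most the left side of \eqref{eq:avg}.

By \eqref{eq:params} and $N\ge n/2^{R+2}$, we have $\gamma\lambda N\ge2^{2R+3}$. The three terms in the bracket of \eqref{eq:avg} are therefore at most $\frac14\cdot4^{-R}$, $\frac14\cdot4^{-R}$ and $\frac38\cdot4^{-R}$. This proves $\Ecal_r\le4^{-R}\Ecal_{r-1}$.

Finally, $\Ecal_0=P_c(c)-P_c(p)\le\|\nabla F(c)\|^2/(2\lambda)$ by strong convexity of $P_c$. Hence
\[
\E\|Y_R-p\|^2\le2\Ecal_R/\lambda\le4^{-R^2}\|\nabla F(c)\|^2/\lambda^2 .
\]
Take square roots and use $R^2\ge7\log_2(nd)$. \qed

\subsection{Proof of Lemma~\ref{lem:reuse}: Reuse of the permutation}
We argue by induction on $j$. The numbers $a_j$, $A_j$, $\Gamma_j$ are deterministic, so the center $c=c_j$ is a function of $u_1,\dots,u_{j-1}$. Write $g:=\nabla F(c)$ and $G:=\nabla F(x_j)$.

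Suppose first that $\theta=1$ or $g=0$. Then $x_j=c-g/L$, the stage takes two epochs, and we put $X_j:=0$. Inequality \eqref{eq:coco} gives $\ip{g-G}{g}\ge\|g-G\|^2$, which rearranges to $\ip{G}{c-x_j}\ge\|G\|^2/L$. This proves (b), because either $\lambda=L$ or $G=0$. From now on, $\theta<1$ and $g\ne0$.

\emph{(a)} Let $y^{(0)}$ be the output of $\textsc{Solve}(c,R)$. For all $k\ge0$, define $y^{(k+1)}:=y^{(k)}-\nabla P_c(y^{(k)})/(2L)$. Put $\chi:=L/\lambda\ge1$ and $\rho:=1-1/(2\chi)$. Strong convexity and smoothness of $P_c$ give
\begin{equation}\label{eq:gd}
\|y^{(k)}-p\|\le\rho^k\|y^{(0)}-p\|,\qquad
\|y^{(k)}-p\|\le\frac{\|\nabla P_c(y^{(k)})\|}\lambda\le2\chi\|y^{(k)}-p\| .
\end{equation}
The ball tested at $y^{(k)}$ thus contains $p$ and lies within distance $3\chi\|y^{(k)}-p\|$ of $p$. Almost surely $p$ is interior to its cell, so some test succeeds. Then $x_j$ is the center of the cell containing $p$. This point is determined by $c$ and $u_j$, which proves (a).

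\emph{(b)} We have $\|x_j-p\|\le\delta\sqrt d/2=\lambda\|g\|/(8L^2)$. Since $\nabla P_c(c)=g$, we also have $\|c-p\|\ge\|g\|/(2L)$. It follows that $\|x_j-c\|\ge\|g\|/(4L)$ and
\[
\|G+\lambda(x_j-c)\|=\|\nabla P_c(x_j)\|\le2L\|x_j-p\|\le\frac{\lambda\|g\|}{4L}\le\lambda\|x_j-c\| .
\]
Squaring the two ends proves (b).

\emph{(c)} Let $X_j$ count the failed tests. The stage takes $1+3(2^R-1)+(X_j+1)+1=\tau+X_j$ epochs.

Let $I$ be the ordered list of the $n_R$ indices used in this stage. Under SS, $I$ consists of the first $n_R$ entries of the single permutation. Under RR, the stage starts at a stopping time, and each group of $N$ indices is drawn uniformly from the unused ones by a new permutation. In both cases, $I$ is a uniform ordered sample without replacement, independent of $(u_1,\dots,u_j)$.

Condition on $u_1,\dots,u_{j-1}$, and on nothing else from the earlier stages. This fixes $c$, $p$ and $\delta$. The list $I$ remains uniform, so Lemma~\ref{lem:solve} applies to $y^{(0)}=Y_R(I)$. Moreover, the whole sequence $(y^{(k)})$ is independent of $u_j$.

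If $X_j>k$, the test at $y^{(k)}$ fails. Some coordinate of $p$ is then within $3\chi\|y^{(k)}-p\|$ of a cell boundary. Given $I$, a union bound over the coordinates shows that this has probability at most $6\chi d\|y^{(k)}-p\|/\delta$. By \eqref{eq:gd} and Lemma~\ref{lem:solve},
\[
\Pb(X_j>k)\le\frac{6\chi d}\delta\,\rho^k\,\frac{\|g\|}{(nd)^7\lambda}=\frac{24\chi^3d^{3/2}}{(nd)^7}\rho^k\le\frac{24\chi^3}{n^7}\rho^k .
\]
This bound does not depend on the conditioning. Since $(k+1)^3-k^3\le3(k+1)(k+2)$,
\[
\E[X_j^3]\le\frac{24\chi^3}{n^7}\cdot\frac6{(1-\rho)^3}=\frac{1152\chi^6}{n^7}\le\frac1\chi .
\]
The last step uses $\chi\le2^{-12}n$. \qed

\subsection{Proof of Lemma~\ref{lem:outer}: Progress per stage}
Let $\Phi_j:=A_j(F(x_j)-F_*)+\frac{\Gamma_j}2\|z_j-w_*\|^2$ and $G:=\nabla F(x_j)$. The point $z_j$ is a convex combination of $z_{j-1}-a_jG/\Gamma_{j-1}$ and $x_j$, with weights $\Gamma_{j-1}/\Gamma_j$ and $\mu a_j/\Gamma_j$. Since $a_j^2/\Gamma_{j-1}=A_j/\lambda$,
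\[
\frac{\Gamma_j}2\|z_j-w_*\|^2\le\frac{\Gamma_{j-1}}2\|z_{j-1}-w_*\|^2-a_j\ip G{z_{j-1}-w_*}+\frac{A_j}{2\lambda}\|G\|^2+\frac{\mu a_j}2\|x_j-w_*\|^2 .
\]
Convexity and $\mu$-strong convexity give
\[
A_{j-1}\big(F(x_j)-F(x_{j-1})\big)+a_j\big(F(x_j)-F_*\big)\le\ip G{A_jx_j-A_{j-1}x_{j-1}-a_jw_*}-\frac{\mu a_j}2\|x_j-w_*\|^2 .
\]
Add these inequalities, and use the definition of $c_j$ and Lemma~\ref{lem:reuse}(b):
\[
\Phi_j-\Phi_{j-1}\le A_j\Big(\ip G{x_j-c_j}+\frac{\|G\|^2}{2\lambda}\Big)\le0 .
\]
Hence $F(x_j)-F_*\le D^2/(2A_j)$.

We have $A_1=1/\lambda$ and $\sqrt{A_j}-\sqrt{A_{j-1}}\ge a_j/(2\sqrt{A_j})\ge1/(2\sqrt\lambda)$. Thus $A_j\ge(j+1)^2/(4\lambda)$. We also have $\lambda a_j^2\ge\mu A_{j-1}^2$, so $A_j\ge\lambda^{-1}(1+\sqrt{\mu/\lambda})^{j-1}$. \qed

\section{Proof of Proposition~\ref{prop:smg}}\label{app:smg}
Write $f_i^{(t)}:=f_{\pi^{(t)}(i+1)}$. Define the affine functions $\ell_0\equiv F_*$ and
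\[
\ell_t(w):=\frac1n\sum_{i=0}^{n-1}\big(f_i^{(t)}(w_i^{(t)})+\ip{g_i^{(t)}}{w-w_i^{(t)}}\big),\qquad
\bar\ell_t:=\beta\ell_{t-1}+(1-\beta)\ell_t .
\]
They lie below $F$, and $\nabla\ell_t=\tilde m_t$. Put $C_t:=F_*-\ell_t(w_*)$ and $\bar C_t:=\beta C_{t-1}+(1-\beta)C_t$. Also put $V_0:=0$ and $V_t:=\frac1n\sum_{i=0}^{n-1}\|\tilde w_t-w_i^{(t)}\|^2$.

By \eqref{eq:breg}, $\frac1n\sum_i\|g_i^{(t)}-\nabla f_i^{(t)}(w_*)\|^2\le2LC_t$. In particular, $\|\tilde m_t\|^2\le2LC_t$. Let $\zeta_i^{(t)}:=\frac1n\sum_{l=i}^{n-1}\nabla f_l^{(t)}(w_*)$. The update rule, the Cauchy--Schwarz inequality and concavity of the square root give
\[
\|\tilde w_t-w_i^{(t)}\|\le\eta_t\sqrt{2L\bar C_t}+(1-\beta)\eta_t\|\zeta_i^{(t)}\| .
\]
For a uniform permutation, $\E\|\zeta_i^{(t)}\|^2=\frac{i(n-i)\sigma^2}{n^2(n-1)}$ by \cite[Lemma~1]{mkr}. The average of this quantity over $i$ is at most $\sigma^2/(3n)$. Hence
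\begin{equation}\label{eq:V}
\E V_t\le4L\eta_t^2\,\E\bar C_t+\frac{2(1-\beta)^2\eta_t^2\sigma^2}{3n}.
\end{equation}

Let $\Delta_t:=\tilde w_t-\tilde w_{t-1}=-\eta_t\nabla\bar\ell_t$ and $d_t:=\|\tilde w_t-w_*\|^2$. Then
\[
\eta_t\big(\bar\ell_t(\tilde w_t)-F_*+\bar C_t\big)=\tfrac12\big(d_{t-1}-d_t-\|\Delta_t\|^2\big).
\]
Smoothness gives $(F-\ell_t)(\tilde w_t)\le\frac L2V_t$. For $t\ge2$, it also gives $(F-\ell_{t-1})(\tilde w_t)\le L(\|\Delta_t\|^2+V_{t-1})$. Using $L\eta_t\le\frac12$, and $\ell_0\equiv F_*$ when $t=1$, we obtain
\[
\omega_t\big(F(\tilde w_t)-F_*\big)\le\tfrac12(d_{t-1}-d_t)-\eta_t\bar C_t+L\eta_t\big(\beta V_{t-1}+\tfrac12V_t\big).
\]
Since $\eta_t\le\alpha\eta_{t-1}$, the right sides sum to at most $D^2/2+\sum_t\eta_t(KLV_t-\bar C_t)$. The claim follows from \eqref{eq:V} and $4KL^2\eta_t^2\le1$. \qed

\end{document}
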